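# A SHORT CONVERGENCE PROOF FOR THE SUCCESSIVE PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

The successive projection method of Dykstra and Han finds the point nearest to a given point in the intersection of finitely many closed convex sets. We give a short proof that it converges in norm, in any real Hilbert space, whenever the intersection is nonempty. This known theorem contains Han's main result. The proof compares two iterates with the iterate produced by the shortest sweep between them. Their squared distance is then at most a constant times the gain in the dual value, so the iterates form a Cauchy sequence. No compactness argument is needed.

*Key words:* Successive projection, Dykstra's algorithm, best approximation.

## 1. Introduction

Let $C_1,\dots,C_m$ be nonempty closed convex sets in a real Hilbert space $H$, and let $d\in H$. We study the problem

$$\text{(P)}\qquad \min\ f(x):=\tfrac12\|x-d\|^2\quad\text{s.t.}\quad x\in C:=C_1\cap\dots\cap C_m .$$

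Han [6] treats $H=R^n$ with the inner product $\langle u,v\rangle=u^TQv$, where $Q$ is symmetric and positive definite. His main theorem [6, Theorem 4.8] assumes that $C_1,\dots,C_p$ are polyhedral and that

$$C_1\cap\dots\cap C_p\cap\operatorname{int}C_{p+1}\cap\dots\cap\operatorname{int}C_m\ne\emptyset .$$

It states that the sequences $\{x^k\}$ and $\{y^k\}$ of the method converge to the solutions of (P) and of a dual problem (D). We prove this conclusion in every $H$, assuming only $C\neq\emptyset$.

The method goes back to Dykstra [3], and convergence in this generality is due to Boyle and Dykstra [2]. Their proof, its textbook version [1, Theorem 30.7], and the duality proof of Gaffke and Mathar [4] (see also [9, Theorem 2.10]) have four stages:

1. The steps are shown to be square summable.
2. A lemma on square summable sequences gives a subsequence along which the steps are small compared with the reciprocal of the size of the dual variables.
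3. Compactness gives a further subsequence, whose limit is identified. In infinite dimensions this limit is at first only a weak one.
4. Convergence is transferred to the whole sequence.

Kohlenbach and Pinto [7] use a relativized Fejér monotonicity to give a simple proof in finite dimensions. Pinto [10] avoids compactness by a quantitative argument with approximate projections, which retains the second stage.

We keep the first stage and replace the other three by choosing the least of finitely many numbers. If $v_k$ is the dual value after $k$ sweeps, this choice gives

$$\|x^l-x^k\|^2\le 8(2m+1)(v_l-v_k)\qquad(0\le k<l). \tag{1.1}$$

When $C\ne\emptyset$ the values $v_k$ increase and are bounded, so the whole sequence is Cauchy. The same choice shows that its limit is optimal.

For subspaces, an inequality of the form (1.1) underlies Sakai's theorem on products of orthogonal projections [11]; see [5, Section 4.3]. We claim no novelty for singling out a block of steps of least length, a device that we recall from that proof. Our contribution is to make it work for convex sets and the corrected projections of Dykstra and Han. We know of no earlier statement of (1.1) in that setting.

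Section 2 recalls the method, and Section 3 contains the dual problems and the basic inequality. Convergence is proved in Section 4, and Section 5 draws two consequences from (1.1).

We write $P_i$ for the projector onto $C_i$, and $\sigma_K(y)=\sup_{z\in K}\langle y,z\rangle$. In Han's setting $\sigma_K(y)$ is his $\delta^*(y\,|\,QK)$. A sum without limits runs over $i=1,\dots,m$. The only result we use without proof is the projection theorem: a nonempty closed convex set $K$ has a unique point $p$ nearest to a given point $a$, and $\langle a-p,z-p\rangle\le0$ for all $z\in K$.

## 2. The method

**The method.** Start with $x_i^0=d$ and $y_i^0=0$ for $i=1,\dots,m$. In sweep $k=1,2,\dots$ put $x_0^k=x_m^{k-1}$ and, for $i=1,\dots,m$,

$$x_i^k=P_i(x_{i-1}^k+y_i^{k-1}),\qquad y_i^k=x_{i-1}^k+y_i^{k-1}-x_i^k .$$

Write $x^k=x_m^k$ and $y^k=\sum y_i^k$.

Each step moves the point and one dual variable by opposite amounts:

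$$\Delta_i^k:=y_i^k-y_i^{k-1}=x_{i-1}^k-x_i^k. \tag{2.1}$$

Hence $x^k+y^k$ does not change with $k$. Together with the projection theorem, this gives, for all $k\geq 0$,

$$x^k+y^k=d,\qquad \langle y_i^k,\,x_i^k-z\rangle\ge0\quad\forall z\in C_i . \tag{2.2}$$

Let $a_k=\sum\|\Delta_i^k\|$ be the length of sweep $k$, and let $s_k=a_1+\dots+a_k$, with $s_0=0$. By (2.1) and the triangle inequality, for $r\ge1$ and $j\ge0$,

$$\|x^r-x_i^r\|\le a_r,\qquad \sum\|y_i^j-y_i^r\|\le|s_j-s_r| . \tag{2.3}$$

## 3. Dual problems

Han's two dual problems are

$$\text{(D)}\qquad \min\ g(y):=f(y)+\sigma_C(y),$$

$$\text{(D}'\text{)}\qquad \min\ h(y_1,\dots,y_m):=f\Big(\sum y_i\Big)+\sum\sigma_{C_i}(y_i).$$

The relation between (P) and (D) is classical.

**Lemma 3.1.** *If $\bar x$ solves* (P)*, then $\bar y:=d-\bar x$ is the unique solution of* (D).

**Proof.** The projection theorem gives $\sigma_C(\bar y)=\langle\bar y,\bar x\rangle$. Expanding the square, we get for every $y$

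$$g(y)\ge f(y)+\langle y,\bar x\rangle=g(\bar y)+\tfrac12\|y-\bar y\|^2. \qquad\square \tag{3.1}$$

We measure progress by the numbers

$$v_k:=f(x^k)+\sum\langle y_i^k,\,x^k-x_i^k\rangle ,$$

so that $v_0=0$. By (2.2), $v_k=\frac12\|d\|^2-h(y_1^k,\dots,y_m^k)$, which explains the name dual value.

The next lemma is a standard duality estimate. Compare [9, (2.15)], which follows [4], and the proof of [8, Theorem 4.2].

**Lemma 3.2.** *For all $j\ge0$, $r\ge1$ and $c\in C$,*

(a) $v_j\le f(c)$;

(b) $\frac12\|x^r-x^j\|^2\le v_r-v_j+\sum\langle y_i^j-y_i^r,\ x^r-x_i^r\rangle$.

**Proof.** Let $z\in H$ and $z_i\in C_i$. Since $x^j-d=-\sum y_i^j$, we have

$$f(z)=f(x^j)-\sum\langle y_i^j,z-x^j\rangle+\tfrac12\|z-x^j\|^2 .$$

Therefore, by (2.2),

$$\begin{aligned}
f(z)+\sum\langle y_i^j,z-z_i\rangle&=v_j+\tfrac12\|z-x^j\|^2+\sum\langle y_i^j,x_i^j-z_i\rangle\\
&\ge v_j+\tfrac12\|z-x^j\|^2 .
\end{aligned}$$

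For (a) take $z=z_1=\dots=z_m=c$. For (b) take $z=x^r$ and $z_i=x_i^r$, and use the definition of $v_r$. □

## 4. Convergence analysis

We first apply Lemma 3.2(b) to consecutive sweeps. This recovers the familiar ascent estimate (cf. [6, Lemma 4.2]).

**Lemma 4.1.** *For every $r\ge1$, $\ a_r^2\le 2m(v_r-v_{r-1})$. In particular, $\{v_k\}$ is nondecreasing.*

**Proof.** Write $\Delta_i=\Delta_i^r$. By (2.1), $x^{r-1}-x^r=\sum\Delta_i$ and $x_i^r-x^r=\sum_{t>i}\Delta_t$. So Lemma 3.2(b) with $j=r-1$ reads

$$v_r-v_{r-1}\ge\tfrac12\Big\|\sum\Delta_i\Big\|^2-\sum_{i<t}\langle\Delta_i,\Delta_t\rangle=\tfrac12\sum\|\Delta_i\|^2 .$$

The right side is at least $a_r^2/(2m)$ by the Cauchy–Schwarz inequality. □

We now apply it to distant sweeps. The point is that Lemma 3.2(b) holds whether $j$ comes before or after $r$, so we are free to choose $r$.

**Lemma 4.2.** *Let $0\le k<l$, and let $a_r$ be the least of $a_{k+1},\dots,a_l$, where $k<r\le l$. Then*

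(a) $\frac12\|x^r-x^j\|^2\le(2m+1)(v_l-v_k)$ *for $k\le j\le l$;*

(b) $f(x^r)\le v_l+2m(v_l-v_k)+a_ls_k$.

*Consequently* (1.1) *holds.*

**Proof.** By Lemma 3.2(b) and (2.3), for every $j\ge0$,

$$\tfrac12\|x^r-x^j\|^2\le v_r-v_j+a_r|s_r-s_j| . \tag{4.1}$$

By the choice of $r$ and Lemma 4.1,

$$a_r(s_l-s_k)\le a_{k+1}^2+\dots+a_l^2\le2m(v_l-v_k). \tag{4.2}$$

If $k\le j\le l$, then $v_r-v_j\le v_l-v_k$ and $|s_r-s_j|\le s_l-s_k$. This gives (a).

For $j=0$, (4.1) says $f(x^r)\le v_r+a_rs_r$. Since $v_r\le v_l$ and $a_rs_r\le a_r(s_l-s_k)+a_ls_k$, this gives (b).

Finally, (1.1) follows from (a), with $j=k$ and $j=l$, by the triangle inequality. □

**Theorem 4.3.** *If $C\ne\emptyset$, then $\{x^k\}$ and $\{y^k\}$ converge in norm to the solutions of* (P) *and* (D)*, respectively. Each sequence $\{x_i^k\}$ has the same limit as $\{x^k\}$.*

**Proof.** By Lemmas 3.2(a) and 4.1, $v_k$ increases to a finite limit $v\le\inf_Cf$, and $a_k\to0$. By (1.1), $\{x^k\}$ is a Cauchy sequence. Let $\bar x$ be its limit. By (2.3), $x_i^k\to\bar x$ for each $i$. Since $x_i^k\in C_i$ for $k\geq1$, we have $\bar x\in C$.

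Given $k\ge1$, choose $l>k$ with $a_ls_k\le1/k$. Lemma 4.2(b) provides an index $r>k$ with

$$f(x^r)\le v+2m(v-v_k)+1/k .$$

Letting $k\to\infty$ gives $f(\bar x)\le v\le\inf_C f$. Thus $\bar x$ solves (P). Finally, $y^k=d-x^k\to d-\bar x$, which solves (D) by Lemma 3.1. □

The hypotheses of Theorems 4.5, 4.7 and 4.8 of [6] each imply $C\ne\emptyset$, so all three are contained in Theorem 4.3.

Han's remaining convergence theorem [6, Theorem 4.10] concerns the individual vectors $y_i^k$. It also follows, without its relative interior assumption. Let

$$N_i=\{y\mid\langle y,z-\bar x\rangle\le0\ \ \forall z\in C_i\}.$$

In Han's notation $N_i=Q^{-1}\partial\delta(\bar x\,|\,C_i)$, so the independence condition below is the same as his.

**Corollary 4.4.** *Let $H$ be finite dimensional and $C\ne\emptyset$. Suppose that $u_i\in\operatorname{span}N_i$ and $\sum u_i=0$ imply $u_1=\dots=u_m=0$. Then $Y^k:=(y_1^k,\dots,y_m^k)$ converges to the unique solution of* (D′).

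**Proof.** By (2.2) and $x_i^k\to\bar x$, every accumulation point of positive multiples of the $Y^k$ lies in $N_1\times\dots\times N_m$. If $\|Y^k\|\to\infty$ along a subsequence, then $Y^k/\|Y^k\|$ has a nonzero accumulation point along it. The components of this point sum to zero, because $\{y^k\}$ is bounded. This contradicts the hypothesis.

So $\{Y^k\}$ is bounded, and each of its accumulation points satisfies

$$u_i\in N_i\quad(i=1,\dots,m),\qquad\sum u_i=\bar y . \tag{4.3}$$

By hypothesis (4.3) has at most one solution. Hence $Y^k$ converges to that solution.

For arbitrary $u_1,\dots,u_m$ with sum $u$, the identity in (3.1) gives

$$h(u_1,\dots,u_m)\ge f(u)+\langle u,\bar x\rangle\ge g(\bar y).$$

Both inequalities are equalities exactly when (4.3) holds. So the limit is the only minimizer of $h$. □

## 5. Applications

(1) *The number of large moves*

Let $C\ne\emptyset$ and $0\le k_0<k_1<\dots<k_N$. Summing (1.1) and using $0\le v_k\le f(\bar x)$, we get

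$$\sum_{t=1}^N\|x^{k_t}-x^{k_{t-1}}\|^2\le4(2m+1)\|d-\bar x\|^2 .$$

Hence at most $4(2m+1)\|d-\bar x\|^2/\varepsilon^2$ non-overlapping stretches of the iteration can each move the iterate by $\varepsilon$ or more. Like the metastability bounds of [10], this bound depends on the sets only through $m$ and the distance from $d$ to $C$. It is not a rate of convergence.

(2) *Subspaces*

If every $C_i$ is a closed subspace, then $y_i^k$ is orthogonal to $C_i$. It follows that $x^k=(P_m\cdots P_1)^kd$ and $v_k=\frac12\|d\|^2-\frac12\|x^k\|^2$. Inequality (1.1) becomes

$$\|x^l-x^k\|^2\le4(2m+1)\big(\|x^k\|^2-\|x^l\|^2\big).$$

Apart from the constant, this is Sakai's inequality [11] for complete sweeps in cyclic order.
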